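# Transformers Can Learn Divergent Temporal Difference Methods from On-Policy Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer pretrained with temporal difference learning (TD) has been observed to run TD in its forward pass. Whether this in-context TD converges depends on its step size, which pretraining chooses. We determine that choice. With long contexts, TD pretraining of the step sizes is a gradient flow at every depth, but its objective is the squared TD residual divided by the product of the squared step sizes. For a looped transformer with a small initial step size, the learned method converges on every uniformly conditioned on-policy task distribution if and only if the discount factor is below $1/\sqrt2$. Above this threshold, an eight-state cycle makes the value error grow exponentially with depth. Once rare auxiliary tasks are added, the same failure occurs when every entry of the attention matrices is trained.

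## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen weights adapts to a task by reading a trajectory from it. Wang et al. (2025a) identified a mechanism for this in policy evaluation. With suitable weights, each layer of a linear transformer performs one step of batch TD (Sutton, 1988), and such weights appear experimentally when the transformer is itself trained by TD.

Two TD algorithms are thus at work. The inner one runs across layers, and the outer one sets its step sizes. Depth helps only if the outer algorithm picks step sizes for which the inner one converges. Table 1 shows that it need not.

| Depth $L$ | 1 | 3 | 8 | 15 |
|---|---|---|---|---|
| Before pretraining (step size 1) | 0.81 | 0.53 | 0.19 | 0.042 |
| After pretraining (step size 3.68) | 3.8 | 54 | $4.2\times10^4$ | $4.7\times10^8$ |

*Table 1: Mean square value error, relative to that of predicting zero, on a ten-state cycle with discount factor $0.9$ and context length $30$. The entries are evaluated from Theorem 1.*

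In this example the data are on-policy, the value function is representable, and the context determines it exactly. Pretraining also converges. It converges to a TD method whose error is multiplied by 3.8 at each layer. We therefore ask:

- **(Q1)** Can TD pretraining turn a convergent in-context TD into a divergent one, even when all weights are free to move?
- **(Q2)** What does TD pretraining optimize when it selects step sizes?
- **(Q3)** For which discount factors is its selection always safe?

First, we answer (Q1) affirmatively, both when only step sizes are trained (Theorem 1) and when all weights of a looped transformer are trained (Theorem 2). Both results hold at finite context length.

Second, we find the objective in (Q2). It rewards large step sizes as well as small residuals (Theorem 3). It proves that step-size pretraining converges at every depth, with no reversibility assumption. If the limiting step sizes are distinct, they are nearly optimal, so the failure requires layers to collapse onto a common step size (Theorem 4).

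Third, we show that a deep looped transformer is governed by the smallest disc enclosing the eigenvalues of the TD matrices (Theorem 5). This gives the answer to (Q3): **exactly the discount factors below $1/\sqrt2$** (Theorem 6). We also give a small correction to pretraining that is safe at every discount factor (Corollary 1).

## 2 Related Works

(Q1) concerns the emergence of in-context TD. Wang et al. (2025a) find an invariant set of TD pretraining for one layer. Wang et al. (2025b) prove, for tabular prompts, that the expected pretraining update at the TD weights vanishes as depth grows. In that sense those weights are global minimizers. Xie et al. (2026a,b) extend this program to chain of thought and softmax attention. These results evaluate the update at prescribed weights and do not locate the limit of pretraining. Our example shows that the update can vanish in this sense at weights which pretraining abandons at every finite depth. Mo et al. (2026) and Zhao et al. (2026) do prove convergence of training, but for gradient methods on teacher or auxiliary losses.

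(Q1) also concerns nonlinear TD. Tsitsiklis and Van Roy (1997) design a spiral-shaped approximator for which on-policy TD diverges, and Brandfonbrener and Bruna (2020) generalize it. Our example uses their mechanism, the rotation in an irreversible chain. Here the spiral is traced by the transformer itself as its step size varies.

(Q2) concerns the objective behind a semi-gradient method. Ollivier (2018) shows that TD is gradient descent on reversible chains. Our objective instead comes from the product structure of the forward pass. Its algebraic ancestor is the fact that the Arnoldi polynomial minimizes a norm among monic polynomials (Trefethen and Bau, 1997, Lecture 34; Saad, 2003). A transformer with scalar step sizes can only form polynomials with real roots, and this restriction produces the collapse. Step sizes and preconditioners learned from a regression loss are studied by Takabe and Wadayama (2020), Ahn et al. (2023), and Gatmiry et al. (2024).

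For (Q3), the *best* step size of a nonsymmetric linear iteration has a classical geometric description (Opfer and Schober, 1984). We describe the step size that TD *learns*. We know of no earlier description of it or of the resulting threshold.

## 3 Background

**Linear Transformers.** A task consists of a finite Markov reward process $(p_0,p,r)$ and features $\phi:\mathcal S\to\mathbb R^d$. Its value function under the discount factor $\gamma\in(0,1)$ is $v$. For a trajectory with $\phi_i=\phi(S_i)$ and $R_{i+1}=r(S_i)$, the prompt is

$$Z_0=\begin{bmatrix}\phi_0&\cdots&\phi_{n-1}&\phi_{n+1}\\ \gamma\phi_1&\cdots&\gamma\phi_n&0\\R_1&\cdots&R_n&0\end{bmatrix}.$$

The first $n$ columns are the context, and $\phi_{n+1}$ is the query. Let $G_l$ be the average of $zz^\top$ over the context columns $z$ of $Z_l$. The transformer with parameters $\theta=\{(P_l,Q_l)\}_{l<L}$ computes

$$Z_{l+1}=(I+P_lG_lQ_l)Z_l,\qquad \mathrm{TF}(Z_0;\theta)=-Z_L[2d+1,n+1].$$

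It is *looped* if all layers share their parameters. Since $G_{l+1}$ is a polynomial in $G_l,P_l,Q_l$, the output equals $\phi_{n+1}^\top w$, where $w$ is a polynomial in $\theta$ and $G_0$.

**In-Context TD.** Let

$$P^{\rm TD}=\begin{bmatrix}0&0&0\\0&0&0\\0&0&1\end{bmatrix},\qquad Q^{\rm TD}=\begin{bmatrix}-I_d&I_d&0\\0&0&0\\0&0&0\end{bmatrix}.$$

Theorem 1 of Wang et al. (2025a) states that the weights $(P_l,Q_l)=(P^{\rm TD},\alpha_lQ^{\rm TD})$ give $w=w_L$, where

$$w_0=0,\qquad w_{l+1}=w_l+\alpha_l(\hat b-\hat Aw_l),\tag{1}$$

with $\hat A=\frac1n\sum_{i<n}\phi_i(\phi_i-\gamma\phi_{i+1})^\top$ and $\hat b=\frac1n\sum_{i<n}R_{i+1}\phi_i$.

**Multi-Task TD.** Let $Z_0'$ be the prompt shifted forward by one time step. We study the expected pretraining update of Wang et al. (2025a) in continuous time:

$$\dot\theta=\mathbb E\big[(R_{n+2}+\gamma\,\mathrm{TF}(Z_0';\theta)-\mathrm{TF}(Z_0;\theta))\,\nabla_\theta\mathrm{TF}(Z_0;\theta)\big].\tag{2}$$

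The expectation is over a task drawn from $d_{\rm task}$ and its trajectory. We call (2) *step-size pretraining* when only the $\alpha_l$ in (1) are trained. Wang et al. (2025a, Appendix D.1.2) use its looped version to tune their batch TD baseline.

The mean square value error is $\mathrm{MSVE}=\mathbb E[(\mathrm{TF}(Z_0;\theta)-v(S_{n+1}))^2]$. The *relative* MSVE divides this by $\mathbb E[v(S_{n+1})^2]$. For each task, let $A$ and $b$ be the stationary means of $\hat A$ and $\hat b$.

**Assumption 3.1.** Every task is irreducible and starts in its stationary distribution. Features and rewards are uniformly bounded, and $\mathbb E\|b\|^2>0$. There are constants $0<\mu\le K$ such that every task has $\|A\|\le K$, and $x^\top Ax\ge\mu\|x\|^2$ for $x$ in the span of its features.

The constants exist automatically for finitely many tasks, because $x^\top Ax\ge(1-\gamma)\mathbb E[(\phi_0^\top x)^2]$. We write $w_*$ for the solution of $Aw=b$ in the span of the features.

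**Long Contexts.** As $n\to\infty$, the Gram matrices of both prompts converge almost surely to their common stationary mean. By dominated convergence, the right side of (2) converges locally uniformly to

$$\Delta(\theta)=\mathbb E\big[(\partial w/\partial\theta)^\top(b-Aw)\big],\tag{3}$$

with $w$ evaluated at that mean. For a deterministic cycle whose length divides $n$, (2) and (3) agree exactly. Sections 5 and 6 study $\dot\theta=\Delta(\theta)$ under Assumption 3.1.

## 4 Transformers Can Learn a Divergent In-Context TD

We begin with (Q1). Fix $m\ge3$ and a multiple $\omega\in(0,\pi)$ of $2\pi/m$. A *rotation task* of frequency $\omega$ moves deterministically from $s$ to $s+1$ modulo $m$, starting from the uniform distribution, with

$$r(s)=\sqrt2\cos\omega s,\qquad \phi(s)=\sqrt2\,O(\cos\omega s,\ \sin\omega s,\ 0,\dots,0)^\top .$$

Here $O$ is a uniformly random signed permutation matrix. Define

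$$\lambda_\omega=1-\gamma e^{-i\omega},\qquad \alpha_*=\frac1{1-\gamma\cos\omega},\qquad \tau=\frac{\gamma\sin\omega}{1-\gamma\cos\omega}.$$

**Theorem 1 (Learning to diverge).** *Pretrain the step sizes on rotation tasks of frequency $\omega$, with $n$ a multiple of $m$. For every depth and every initialization, looped or not, each $\alpha_l$ converges to $\alpha_*$. The relative MSVE equals $\prod_l|1-\alpha_l\lambda_\omega|^2$ and converges to $\tau^{2L}$.*

Appendix A.1 gives the proof. Unit step sizes have relative MSVE $\gamma^{2L}$. In contrast, $\omega=\pi/4$ gives $\tau=\gamma/(\sqrt2-\gamma)$, which exceeds one exactly when $\gamma>1/\sqrt2$. Table 1 uses $\omega=\pi/5$.

At step size one, the looped update equals $L\gamma^{2L-1}\cos\omega$. It tends to zero with depth, so a deep transformer stays accurate for a long time. Nevertheless, it always moves on to $\alpha_*$.

One might hope that training the remaining weights always repairs this. It does not.

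**Theorem 2 (Training all weights).** *Let $L\ge2$ and $d\ge L+1$, and let $n\ge L+1$ be a multiple of $m$. Fix $\eta_0,c_0,\varepsilon>0$. There is a finitely supported $d_{\rm task}$ that satisfies Assumption 3.1, gives probability at least $1-\varepsilon$ to rotation tasks of frequency $\omega$, and has the following property.*

*Run (2) on all entries of the looped parameters $(P,Q)$, starting from $(\eta_0P^{\rm TD},c_0Q^{\rm TD})$. The solution exists for all $t\ge0$, and there are continuous scalars $\eta_t,c_t$, starting at $\eta_0,c_0$, such that:*

1. *$(P,Q)$ is always within $\varepsilon$ of $(\eta_tP^{\rm TD},c_tQ^{\rm TD})$;*
2. *the relative MSVE under $d_{\rm task}$ is always within $\varepsilon$ of $|1-\eta_tc_t\lambda_\omega|^{2L}$;*
3. *$|\eta_tc_t-\alpha_*|\le\varepsilon$ for all sufficiently large $t$.*

Appendix A.2 gives the proof. The auxiliary tasks are rare cycles containing one state with a large feature vector. TD predicts the value of that state almost perfectly at any step size, while departures from TD do not. These tasks hold the transformer near TD and leave its step size free.

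The sizes $m=10$, $n=30$, $d=4$, $L=3$, $\gamma=0.9$ of the main experiment of Wang et al. (2025a) are covered. At these sizes, pretraining all weights can raise the relative MSVE from about 0.53 to about 54. Their independence and symmetry assumptions can also be met, by merging all the cycles into one fixed, reducible process and randomizing only $O$. Monte Carlo pretraining cannot behave this way, since its expected update descends the MSVE.

## 5 TD Pretraining Does Minimize an Objective

We now answer (Q2). Let $N(\alpha)=\mathbb E\|b-Aw_L\|^2$ be the squared residual of in-context TD, and let $\Delta_l$ be the component of (3) that updates $\alpha_l$.

**Theorem 3 (Pretraining as a gradient flow).** *For every depth,*

$$\Delta_l=N-\frac{\alpha_l}{2}\frac{\partial N}{\partial\alpha_l}.\tag{4}$$

*From any positive initialization, looped or not, step-size pretraining converges to an equilibrium. Up to a change of time, it is the gradient flow, in the coordinates $\sqrt{\alpha_l}$, of*

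$$J(\alpha)=\frac{N(\alpha)}{\prod_{l}\alpha_l^2}.$$

Appendix A.3 gives the proof. The second term in (4) descends the residual. The first pushes every step size upward whenever any residual remains. This push does little harm if the step sizes stay apart.

**Theorem 4 (Distinct step sizes are nearly optimal).** *Consider the limit of step-size pretraining from a positive initialization, without parameter sharing.*

*(a) If the limiting step sizes are pairwise distinct, then*

$$\mathrm{MSVE}\le\frac1{1-\gamma^2}\min_{\deg f<L}\mathbb E\big[(\phi(S_0)^\top f(A)b-v(S_0))^2\big].$$

*(b) If every chain is reversible and the initial step sizes are pairwise distinct, then, with $\|x\|_A^2=x^\top Ax$,*

$$\mathbb E\|w_L-w_*\|_A^2\le4\Big(\frac{\sqrt K-\sqrt\mu}{\sqrt K+\sqrt\mu}\Big)^{2L}\,\mathbb E\|w_*\|_A^2 .$$

Appendix A.4 gives the proof. The minimum in (a) is over real polynomials and covers every schedule of step sizes. On reversible chains, nearby step sizes repel each other, and pretraining finds an accelerated TD method. On rotation tasks they merge.

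## 6 TD Pretraining Is Safe Exactly Below $1/\sqrt2$

We turn to (Q3). Fix $d_{\rm task}$, pretrain the step sizes of a depth-$L$ transformer to convergence, and let $\mathcal E_L=\mathbb E\|w_L-w_*\|^2$.

Call $\lambda$ a *visible eigenvalue* of a task if it is an eigenvalue of $A$ restricted to $\mathrm{span}(b,Ab,A^2b,\dots)$. Let $\Omega\subset\mathbb C$ be the set of points whose every neighborhood contains a visible eigenvalue with positive probability. This set is nonempty, compact, and symmetric about the real axis. Its smallest enclosing disc has a real center $\beta_*\in[\mu,K]$ and a radius $\rho_*$.

**Theorem 5 (Smallest enclosing disc).** *For looped step-size pretraining initialized in $(0,1/K]$,*

$$\limsup_{L\to\infty}\mathcal E_L^{1/2L}\le\max\Big\{\frac{\rho_*}{\beta_*},\ 1-\frac{\beta_*-\rho_*}{K}\Big\}.$$

*If $A$ is almost surely a normal matrix, the learned step size tends to $1/\beta_*$ and $\mathcal E_L^{1/2L}\to\rho_*/\beta_*$.*

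Appendix A.5 gives the proof. The error therefore decays geometrically if the origin lies outside the disc. For normal matrices, it grows geometrically if the origin lies in the interior.

Some enclosing disc always misses the origin, because $\Omega$ lies in the open right half-plane, and the reciprocal of its center is a convergent step size. The smallest disc need not miss the origin. The discount factor decides whether it must.

**Theorem 6 (Discount threshold).** *Consider looped step-size pretraining initialized in $(0,1/K]$.*

*(a) If $\gamma<1/\sqrt2$, then $\mathcal E_L\to0$ geometrically for every $d_{\rm task}$ satisfying Assumption 3.1. If $A$ is almost surely normal, this also holds from any positive initialization, looped or not.*

*(b) If $\gamma\ge1/\sqrt2$, then $\mathcal E_L\not\to0$ for rotation tasks of frequency $\pi/4$, and*

$$\sup_{d_{\rm task}}\ \limsup_{L\to\infty}\ \mathcal E_L^{1/2L}=\frac{\gamma}{\sqrt{1-\gamma^2}}.$$

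Appendix A.6 gives the proof.

**Removing the Threshold.** Append one more TD layer and keep its step size $\alpha_L$ at zero. The output is unchanged, but backpropagation now also returns an update $\Delta_L$ for this layer. That update is exactly the upward push in (4), so we can subtract it.

**Corollary 1 (Corrected pretraining).** *For every $\gamma<1$, the flow $\dot\alpha_l=\Delta_l-\Delta_L$, $l<L$, never increases $N$ from a positive initialization. If all step sizes start at $a\in(0,\mu/K^2]$, then $N\le(1-a\mu)^L\,\mathbb E\|b\|^2$ at all times. On rotation tasks, the flow converges to the step sizes that minimize the MSVE.*

Appendix A.7 gives the proof.

## 7 Conclusion

A transformer that has learned to run TD has not necessarily learned to evaluate policies. TD pretraining favors large in-context step sizes. Above the discount factor $1/\sqrt2$, this preference can make every added layer multiply the error.

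Our results have four limitations. First, they concern expected updates in continuous time with linear attention, and the positive results take the context length to infinity. Second, the threshold is sharp for step-size pretraining. Theorem 2 transfers the failure to full training, but we prove no safety guarantee there. Third, Theorem 2 uses purpose-built auxiliary tasks and starts at TD weights, so it does not contradict the experiments of Wang et al. (2025a). Fourth, without parameter sharing, we prove Theorem 6(a) only for normal matrices.

## A Proofs

**Preliminaries.** Define

$$h(z)=\prod_{l<L}(1-\alpha_lz),\qquad h_l(z)=\prod_{k\ne l}(1-\alpha_kz).$$

For real polynomials, put $\langle f,g\rangle=\mathbb E[(f(A)b)^\top g(A)b]$ and $\|f\|^2=\langle f,f\rangle$.

Iterating (1) with $(A,b)$ gives $w_L=f(A)b$ for $f(z)=(1-h(z))/z$. Hence $b-Aw_L=h(A)b$ and $\partial w_L/\partial\alpha_l=h_l(A)b$. By (3),

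$$N=\|h\|^2,\qquad \Delta_l=\langle h_l,h\rangle=\|h_l\|^2-\alpha_l\langle h_l,zh_l\rangle.\tag{5}$$

Assumption 3.1 gives

$$\mu\|f\|^2\le\langle f,zf\rangle\le K\|f\|^2,\qquad \mu^2\,\mathbb E\|w_L-w_*\|^2\le N\le K^2\,\mathbb E\|w_L-w_*\|^2.\tag{6}$$

By the symmetry of (5), equal step sizes remain equal. The looped flow is the flow on this diagonal, run $L$ times faster.

### A.1 Proof of Theorem 1

The outputs do not depend on $O$, so take $O=I$ and work in the feature plane. Since $\sum_se^{2i\omega s}=0$, we have $\mathbb E[\phi_0\phi_0^\top]=I_2$ and $b=(1,0)^\top$. Also $\phi(s+1)=U\phi(s)$, where $U$ is the rotation by $\omega$. Thus $A=I-\gamma U^\top$ and

$$v(s)=\sum_{k\ge0}\gamma^kb^\top U^k\phi(s)=\phi(s)^\top A^{-1}b.$$

Identify the plane with $\mathbb C$. Then $b=1$ and $A$ is multiplication by $\lambda=\lambda_\omega$. It follows that $\mathrm{MSVE}=|h(\lambda)|^2/|\lambda|^2$ and $\mathbb E[v^2]=1/|\lambda|^2$. By (5),

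$$\dot\alpha_l=|h_l(\lambda)|^2(1-\alpha_l\operatorname{Re}\lambda).\tag{7}$$

Every real $\alpha$ satisfies $|1-\alpha\lambda|\ge\operatorname{Im}\lambda/|\lambda|>0$. The first factor in (7) is therefore bounded below, and $\alpha_l\to1/\operatorname{Re}\lambda=\alpha_*$. Finally, $|1-\alpha_*\lambda|=\operatorname{Im}\lambda/\operatorname{Re}\lambda=\tau$. ∎

### A.2 Proof of Theorem 2

We use the Frobenius inner product on parameters. Let $\Theta$ be the ten-dimensional space of pairs

$$P=\operatorname{diag}(\mathsf P,\eta),\qquad Q=\operatorname{diag}(\mathsf Q,q),$$

where each of the four $d\times d$ blocks of $\mathsf P$ and of $\mathsf Q$ is a multiple of $I_d$. Let $\mathcal M\subset\Theta$ be the subspace on which $\mathsf P=0$ and $\mathsf Q=c\begin{bmatrix}-I&I\\0&0\end{bmatrix}$. It has coordinates $(\eta,c,q)$, and we write $\alpha=\eta c$. Its points with $q=0$ run TD with step size $\alpha$.

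In this proof, a *prompt* is built from arbitrary $\phi_0,\dots,\phi_n$, arbitrary $R_1,\dots,R_n$, and an arbitrary query $x$. Unspecified features and rewards are zero. The features of every task are multiplied by a uniformly random signed permutation $O$.

**Claim 1.** *The space $\Theta$ is invariant. On it, outputs do not depend on $O$, and (2) can be computed with $O=I$ and gradients projected onto $\Theta$.*

This extends the symmetry argument of Wang et al. (2025a). For $T=\operatorname{diag}(O,O,1)$, the layer recursion gives

$$\mathrm{TF}(TZ_0;P,Q)=\mathrm{TF}(Z_0;T^\top PT,T^\top QT).$$

Conjugation by these matrices is an orthogonal group action whose fixed subspace is $\Theta$. At a point of $\Theta$, replacing $Z_0$ by $TZ_0$ therefore preserves the output and conjugates the gradient. Averaging over $O$ is the orthogonal projection onto $\Theta$.

**Claim 2.** *Let $f(\theta)$ be the output on a prompt, and let $\kappa>0$. For large $\Lambda$, there is a stationary cycle which, given probability $\kappa(2n+3)/\Lambda^2$, contributes*

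- *$-\kappa f\nabla f+O(1/\Lambda)$ to (2),*
- *$\kappa f^2+O(1/\Lambda)$ to the MSVE,*
- *$O(1/\Lambda^2)$ to $\mathbb E[v^2]$,*

*uniformly for $\theta$ in compact sets.*

Take the deterministic cycle on $0,\dots,2n+2$ with features $\phi_0,\dots,\phi_n,\Lambda x,0,\dots,0$ and rewards $R_1,\dots,R_n,0,\dots,0$. Let $V_j(\theta)$ be the output when state $j$ is the query. Its context uses the states $j-n-1,\dots,j-1$.

Since the output is linear in the query, $V_{n+1}=\Lambda f$ and $V_j\equiv0$ for $j\ge n+2$. For $j\le n$, the prompt does not contain state $n+1$, so $V_j$ does not depend on $\Lambda$. Neither does $v$. With indices modulo $2n+3$,

$$\sum_j(r(j)+\gamma V_{j+1}-V_j)\nabla V_j=-\Lambda^2f\nabla f+O(\Lambda),\qquad\sum_j(V_j-v(j))^2=\Lambda^2f^2+O(\Lambda).$$

Each state has stationary probability $1/(2n+3)$, which proves the claim. We call this construction *penalizing $f$ with weight $\kappa$*.

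For a context, let $\mathcal K=\mathrm{span}(\hat b,\hat A\hat b,\dots,\hat A^{L-1}\hat b)$. A *probe* is the output function of a prompt whose query is orthogonal to $\mathcal K$.

**Claim 3.** *Every probe vanishes on $\mathcal M$.*

Write a column as $(\nu,\xi,y)$ and the last column of $G_l$ as $(g_1,g_2,s)$. On $\mathcal M$, a layer fixes $\nu$ and $\xi$ and maps

$$y\mapsto(1+\eta qs)\,y-\alpha\, g_1^\top(\nu-\xi).\tag{8}$$

By induction, there are a scalar $k_l$ and a vector $w_l$ such that every column has $y=k_lR-w_l^\top(\nu-\xi)$, where $R$ is its initial last entry. Indeed, this form gives $g_1=k_l\hat b-\hat Aw_l$, and then (8) gives $k_{l+1}=(1+\eta qs)k_l$ and

$$w_{l+1}=(1+\eta qs)w_l+\alpha(k_l\hat b-\hat Aw_l).$$

Since $w_0=0$, we get $w_L\in\mathcal K$. The output is $x^\top w_L=0$.

**Claim 4.** *At a point of $\mathcal M$ with $\eta c\ne0$, any direction in $\Theta$ along which all probes have zero derivative belongs to $\mathcal M$.*

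Subtract an element of $\mathcal M$ from the direction. We may then assume that it fixes $\eta$ and $q$, and moves the blocks of $\mathsf P$ and $\mathsf Q$ by $p_{ij}I$ and $q_{ij}I$, with $q_{11}=0$. We must show that the other seven numbers vanish.

By hypothesis, the derivative $w'$ of $w$ lies in $\mathcal K$ for every context. Rescaling the features or the rewards does not change $\mathcal K$. So the part $w'_{(k)}$ of $w'$ that is linear in the rewards and of degree $k$ in the features also lies in $\mathcal K$.

Let $H=(H_{ij})$ be the top-left $2d\times2d$ block of the Gram matrix, and write $g=(g_1,g_2)$ and $\chi=(\nu,\xi)$. To first order in the rewards, a layer acts by

$$\chi\mapsto(I+\mathsf PH\mathsf Q)\chi,\qquad y\mapsto y+\eta g^\top\mathsf Q\chi,\qquad g\mapsto(I+\mathsf PH\mathsf Q)(I+\eta H\mathsf Q^\top)g.\tag{9}$$

From now on, $H$ and $g$ denote their initial values, so that $\hat A=H_{11}-H_{12}$ and $\hat b=g_1$.

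*Degree one.* By (9), $w'_{(1)}=-L\eta q_{21}g_2$. Take a context with $R_1=1$, $\phi_0=0$, $\phi_1=e_1$, and $\phi_2\in\{e_1,e_2\}$. Then $g_1=0$, $\mathcal K=\{0\}$, and $g_2=\gamma e_1/n$. Hence $q_{21}=0$.

*Degree three.* We now have $\mathsf Q(x,0)=(-cx,0)$ along the direction. Summing (9) over the layers shows that the cubic part of $w$ is the first block of

$$\tbinom L2\alpha\,(\eta H\mathsf Q^\top+H\mathsf P^\top\mathsf Q^\top+\mathsf PH\mathsf Q)g.$$

Thus $w'_{(3)}$ is $\binom L2\alpha$ times

$$\eta H_{12}(q_{12}g_1+q_{22}g_2)+c\big[(p_{21}-p_{11})H_{11}+(p_{22}-p_{12})H_{12}\big]g_1+c(p_{11}H_{11}+p_{12}H_{21})(g_2-g_1).\tag{10}$$

For the context above with $\phi_2=e_2$, (10) is a nonzero multiple of $p_{11}e_1+\gamma p_{12}e_2$. So $p_{11}=p_{12}=0$. The choice $\phi_2=e_1$ then gives $q_{22}=0$.

*Degree $2L+1$.* Only $p_{21},p_{22},q_{12}$ remain. Put

$$X=c(p_{21}H_{11}+p_{22}H_{12})=c(p_{21}+p_{22})H_{11}-cp_{22}\hat A.$$

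Move by $\delta$ along the direction, set $\zeta=\nu-(1+\delta q_{12}/c)\xi$, and discard terms of order $\delta^2$. By (9), a layer fixes $\nu$, maps $\zeta$ to $(I+\delta X^\top)\zeta$, and maps $y$ to $y-\alpha b_l^\top\zeta$. Here $b_l$ is the current value of $g_1$. Consequently $b_0=\hat b$,

$$b_{l+1}=\Big(I-\alpha\hat A-\alpha\delta\big(l\hat AX-\tfrac{q_{12}}cH_{12}\big)\Big)b_l,\qquad w=\alpha\sum_{l<L}(I+\delta lX)b_l.$$

Extracting the highest degree gives

$$w'_{(2L+1)}=\alpha(-\alpha)^{L-1}\sum_{k=1}^{L-1}k\,\hat A^{L-1-k}X\hat A^k\hat b.\tag{11}$$

Take $\phi_0=\gamma e_1+e_2$, $\phi_1=e_1$, and $R_2=1$. Then $n\hat b=e_1$ and $n\hat A=e_1e_1^\top+e_2e_2^\top+\gamma e_1e_2^\top$. So $\mathcal K=\mathrm{span}(e_1)$ and $e_2^\top\hat A=e_2^\top/n$, while

$$e_2^\top H_{11}e_1=e_2^\top H_{12}e_1=\gamma/n.$$

The $e_2$-component of (11) gives $p_{21}+p_{22}=0$. That of (10) then gives $q_{12}=0$.

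Now (11) is a nonzero multiple of $p_{22}\hat A^L\hat b$. Take $\phi_i=e_{i+1}$ for $0\le i\le L$, and $R_{L+1}=1$. This uses $d,n\ge L+1$. Then $n\hat b=e_{L+1}$, and $\hat A$ is upper bidiagonal with nonzero superdiagonal on the first $L+1$ coordinates. Hence $e_1\perp\mathcal K$ but $e_1^\top\hat A^L\hat b\ne0$. So $p_{22}=p_{21}=0$, which proves the claim.

Probes do not detect $q$, so we need one more function.

**Claim 5.** *There are an integer $D\ge1$ and prompts indexed by $\Gamma$ whose outputs $f_\Gamma$, restricted to $\mathcal M$, converge coefficientwise to $\alpha(\eta q)^D$ as $\Gamma\to\infty$.*

Take $\phi_0=\sqrt n\,e_1$, $R_1=\sqrt n\,\Gamma$, and query $e_1$. Put $z=\Gamma^2\eta q$. After $l$ layers, write the last entry of the first column as $\sqrt n\,\Gamma y_l$ and the output as $\Gamma o_l$. Then $y_0=1$, $o_0=0$, and (8) gives

$$y_{l+1}=(1-\alpha+zy_l^2)y_l,\qquad o_{l+1}=(1+zy_l^2)o_l+\alpha y_l.$$

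Each $y_l$ is monic in $z$, and $o_1=\alpha$. So for $L\ge2$, the leading term of $o_L$ in $z$ is $\alpha z^D$ with $D\ge1$. Rescaling the query by $\Gamma^{-2D-1}$ proves the claim.

**A trapping region.** We may assume $\varepsilon<\alpha_*$. Write a point of $\Theta$ as $(\eta,c,q,u)$ with $u\perp\mathcal M$. The output is unchanged by $(P,Q)\mapsto(sP,Q/s)$, so (2) conserves $\|P\|^2-\|Q\|^2$.

Choose $[a,a']\subset(0,\infty)$ whose interior contains $\eta_0c_0$ and $[\alpha_*-\varepsilon,\alpha_*+\varepsilon]$. For $q_0,u_0\le1$, let $\mathcal D$ be the part of the initial level set of the conserved quantity on which

$$\eta>0,\qquad \alpha\in[a,a'],\qquad |q|\le q_0,\qquad \|u\|\le u_0.$$

On $\mathcal D$, the quantity $\eta^2-2d\alpha^2/\eta^2$ is within 2 of its initial value. Hence $\eta$ and $c$ lie in a compact subset of $(0,\infty)$ that does not depend on $q_0$ or $u_0$.

We choose constants in three stages so that, on $\mathcal D$:

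- (i) $(\alpha_*-\alpha)\dot\alpha>0$ whenever $|\alpha-\alpha_*|\ge\varepsilon$;
- (ii) $q\dot q<0$ whenever $|q|=q_0$;
- (iii) $\langle u,\dot u\rangle<0$ whenever $\|u\|=u_0$.

*Stage 1.* Consider $u=0$. By (7) and $\|Q^{\rm TD}\|^2=2d$, the rotation tasks contribute $\dot q=O(1)$ and

$$\dot\alpha=\Big(c^2+\frac{\eta^2}{2d}\Big)L\,|1-\alpha\lambda_\omega|^{2L-2}\Big(1-\frac\alpha{\alpha_*}\Big)+O(q_0).$$

Add the term $-\kappa_0f\nabla f$ with $f=\alpha(\eta q)^D$ and $\kappa_0=q_0^{1/2-2D}$. This changes $\dot\alpha$ by $O(q_0^{1/2})$, and $\kappa_0f^2=O(q_0^{1/2})$. It adds $-\kappa_0D\alpha^2\eta^{2D}q^{2D-1}$ to $\dot q$, which points inward and has order $q_0^{-1/2}$ at $|q|=q_0$.

So (i) and (ii) hold at $u=0$ for small $q_0$. Fix such a $q_0$. By Claim 5 and compactness, both survive replacing $f$ by $f_\Gamma$ for a large $\Gamma$, which we also fix.

*Stage 2.* The probes span a finite-dimensional space of polynomials on $\Theta$. Let $\mathbf f$ be a vector of finitely many probes spanning it, and add the term $-\frac\kappa2\nabla\|\mathbf f\|^2$.

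By Claims 3 and 4 and compactness, $\mathbf f=Bu+O(\|u\|^2)$, where $B=B(\eta,c,q)$ satisfies $\|Bu\|\ge\delta_0\|u\|$ for a constant $\delta_0>0$. The derivatives of $\mathbf f$ along $\mathcal M$ are $O(\|u\|)$. Thus, for a constant $C$ independent of $\kappa$,

$$\langle u,\dot u\rangle\le C\|u\|-\kappa\big(\delta_0^2\|u\|^2-C\|u\|^3\big).$$

Moreover, $\dot\alpha$ and $\dot q$ differ from their Stage 1 values by $O(u_0+\kappa u_0^2)$. Set $u_0=\kappa^{-2/3}$. Then $\kappa u_0\to\infty$ and $\kappa u_0^2\to0$, so (i)–(iii) hold for large $\kappa$. Fix such a $\kappa$.

*Stage 3.* Use Claim 2 to penalize $f_\Gamma$ with weight $\kappa_0$ and each entry of $\mathbf f$ with weight $\kappa$. Give the remaining probability, which is $1-O(\Lambda^{-2})$, to the rotation tasks. For large $\Lambda$, the strict inequalities (i)–(iii) hold for the actual flow (2) on the compact set $\mathcal D$.

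The trajectory starts in $\mathcal D$, and by (i)–(iii) it cannot leave. It therefore exists for all time. By (i) and compactness, $\alpha$ enters $[\alpha_*-\varepsilon,\alpha_*+\varepsilon]$ and stays there. The distance from $(P,Q)$ to $(\eta P^{\rm TD},cQ^{\rm TD})$ is at most $q_0+u_0$. Finally, on $\mathcal D$,

$$\mathrm{MSVE}=\frac{|1-\alpha\lambda_\omega|^{2L}}{|\lambda_\omega|^2}+O(q_0+u_0)+\kappa_0f_\Gamma^2+\kappa\|\mathbf f\|^2+O(1/\Lambda),$$

and $\mathbb E[v^2]=|\lambda_\omega|^{-2}+O(\Lambda^{-2})$. Every term after the first becomes arbitrarily small when $q_0,\Gamma,\kappa,\Lambda$ are chosen in this order. ∎

### A.3 Proof of Theorem 3

We have $h_l=h+\alpha_lzh_l$ and $\partial N/\partial\alpha_l=-2\langle zh_l,h\rangle$. Substituting into (5) gives (4), which is equivalent to

$$\Delta_l=-\frac{\alpha_l}2\Big(\prod_k\alpha_k^2\Big)\frac{\partial J}{\partial\alpha_l}.$$

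In the coordinates $x_l=2\sqrt{\alpha_l}$, the flow reads $\dot x=-\frac12(\prod_k\alpha_k^2)\nabla_xJ$.

By (5) and (6), $\Delta_l\ge0$ when $\alpha_l\le1/K$, and $\Delta_l\le0$ when $\alpha_l\ge1/\mu$. Hence

$$\min\{\alpha_l(0),1/K\}\le\alpha_l(t)\le\max\{\alpha_l(0),1/\mu\}.$$

The time change therefore has speed bounded above and below. A gradient trajectory of a real analytic function that stays in a compact subset of the domain converges to a critical point (Łojasiewicz, 1984). Applying this to $J$ finishes the proof. ∎

### A.4 Proof of Theorem 4

**(a)** If the $\alpha_l$ are distinct, then $h_l(1/\alpha_k)\neq0$ exactly when $k=l$. So the $h_l$ form a basis of the polynomials of degree less than $L$, and the equilibrium condition becomes

$$\langle f,h\rangle=0\qquad\text{whenever }\deg f<L.\tag{12}$$

We finish with the projection argument of Tsitsiklis and Van Roy (1999). Work in the $L^2$ space of functions of the task and its stationary state. The transition operator $\mathcal P$ has norm at most one there. Let $\Pi$ be the orthogonal projection onto $\{\phi^\top f(A)b:\deg f<L\}$, a subspace that contains $\hat v=\phi^\top w_L$.

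For $e=\hat v-v$, we have $r+\gamma\mathcal P\hat v-\hat v=\gamma\mathcal Pe-e$. Thus (12) says that $\Pi e=\gamma\Pi\mathcal Pe$. Therefore

$$\|e\|^2=\|\Pi e\|^2+\|v-\Pi v\|^2\le\gamma^2\|e\|^2+\|v-\Pi v\|^2,$$

which is (a).

**(b)** Reversibility makes $A$ symmetric. For $i\ne j$, let $h_{ij}=\prod_{k\ne i,j}(1-\alpha_kz)$. Since $h_i-h_j=(\alpha_i-\alpha_j)zh_{ij}$,

$$\frac d{dt}(\alpha_i-\alpha_j)=(\alpha_i-\alpha_j)\langle zh_{ij},h\rangle.$$

Suppose that $\alpha_i-\alpha_j\to0$. This difference starts nonzero, so the limit of $\langle zh_{ij},h\rangle$ is at most zero. By the symmetry of $A$, that limit equals $\langle h_i,zh_i\rangle\ge\mu\|h_i\|^2$. Hence $h_i(A)b=0$ almost surely, so $w_L=w_*$ and the bound holds.

Otherwise the limiting step sizes are distinct, and (12) holds. For symmetric $A$, (12) is the optimality condition for minimizing $\mathbb E\|f(A)b-w_*\|_A^2$ over $\deg f<L$. Consequently,

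$$\mathbb E\|w_L-w_*\|_A^2\le\max_{[\mu,K]}|g|^2\;\mathbb E\|w_*\|_A^2$$

for every polynomial $g$ of degree at most $L$ with $g(0)=1$. The shifted Chebyshev polynomial satisfies $\max_{[\mu,K]}|g|\le2\big(\frac{\sqrt K-\sqrt\mu}{\sqrt K+\sqrt\mu}\big)^L$ (Saad, 2003, Section 6.11). ∎

### A.5 Proof of Theorem 5

Put $\beta=1/\alpha$ and $\rho(\beta)=\max_{\lambda\in\Omega}|\beta-\lambda|$. The function $\rho$ is 1-Lipschitz and $\rho^2$ is strictly convex, so $\beta_*$ is its unique minimizer. For a looped transformer, $J$ equals

$$F_L(\beta)=\mathbb E\|(\beta I-A)^Lb\|^2 .$$

**Claim 1.** *$F_L^{1/2L}\to\rho$ uniformly on $[\mu,K]$.*

Fix $\epsilon>0$. Almost surely, all visible eigenvalues lie in $\Omega$. Put the restriction of $A$ to $\mathrm{span}(b,Ab,\dots)$ in Schur form. It is a diagonal matrix plus a strictly upper triangular matrix of norm at most $2K$. Any product containing $d$ strictly triangular factors vanishes, so for $L\ge d$,

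$$\|(\beta I-A)^Lb\|\le\|b\|\sum_{j<d}\binom Lj(2K)^j\rho(\beta)^{L-j}\le C_\epsilon L^d(\rho(\beta)+\epsilon)^L.$$

For the lower bound, let $\lambda$ be a visible eigenvalue. On complex polynomials $f$, the map $f(A)b\mapsto f(\lambda)$ is a well-defined linear functional on a finite-dimensional space. Hence $\|f(A)b\|\ge\delta|f(\lambda)|$ for all $f$, with some $\delta>0$ depending on the task and on $\lambda$.

Cover $\Omega$ by finitely many open discs of radius $\epsilon$ centered in $\Omega$. For one sufficiently small $\delta$, each disc contains, with probability at least $\delta$, a visible eigenvalue obeying this inequality. Using a disc that contains a point of $\Omega$ farthest from $\beta$, we get

$$F_L(\beta)\ge\delta^3\max\{\rho(\beta)-2\epsilon,0\}^{2L}.$$

Taking $2L$-th roots and then letting $\epsilon\to0$ proves the claim.

**Claim 2.** *The limit $\beta_L$ of pretraining lies in $[\mu,K]$, and $\liminf_L\beta_L\ge\beta_*$.*

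If $\|h_0\|>0$ at the limit, (5) and (6) give $\beta_L\in[\mu,K]$. If $\|h_0\|=0$, then $\beta_L\in\Omega$, with the same conclusion.

Pretraining starts at $\beta\ge K\ge\beta_*$ and never increases $F_L$. If $\beta_L<\beta_*$, the trajectory has passed through $\beta_*$, and so $F_L(\beta_L)\le F_L(\beta_*)$. Along any infinite sequence of depths for which this inequality holds, Claim 1 and uniqueness of the minimizer force $\beta_L\to\beta_*$. This proves the claim.

Since $N=F_L(\beta_L)/\beta_L^{2L}$, (6) and Claim 1 give

$$\mathcal E_L^{1/2L}=\rho(\beta_L)/\beta_L+o(1).$$

For $\beta\in[\beta_*,K]$, we have $\rho(\beta)/\beta\le1-(\beta_*-\rho_*)/\beta$. The right side is monotone in $\beta$, so it is largest at an endpoint. With Claim 2, this proves the first assertion.

If $A$ is normal, the spectral theorem gives a measure $\sigma$ on $\Omega$, of mass $\mathbb E\|b\|^2$, such that

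$$\langle f,g\rangle=\int\operatorname{Re}\big(\overline{f(\lambda)}g(\lambda)\big)\,d\sigma(\lambda).\tag{13}$$

Then $F_L(\beta)=\int|\beta-\lambda|^{2L}d\sigma$ is convex, and its critical point $\beta_L$ is a global minimizer. So $F_L(\beta_L)\le F_L(\beta_*)$ for every $L$, and $\beta_L\to\beta_*$. ∎

### A.6 Proof of Theorem 6

Let $x$ be a unit complex eigenvector for a visible eigenvalue $\lambda$. Put $X_j=\phi(S_j)^\top x$ and $s=\mathbb E|X_0|^2$, with expectations taken within the task. Then $\lambda=s-\gamma\mathbb E[\overline{X_0}X_1]$. Stationarity and the Cauchy–Schwarz inequality give $|\lambda-s|\le\gamma s$.

It follows that $|\operatorname{Im}\lambda|\le\gamma|\lambda|$ throughout $\Omega$. Hence, for $\alpha>0$ and $\lambda\in\Omega$,

$$|1-\alpha\lambda|^2\le\psi(\alpha\operatorname{Re}\lambda),\qquad\psi(t)=1-2t+\frac{t^2}{1-\gamma^2}.\tag{14}$$

The function $\psi$ is convex, with $\psi(0)=1$ and $\psi(1)=\gamma^2/(1-\gamma^2)$. It is less than one on $(0,2(1-\gamma^2))$.

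For $\beta>\beta_*$, a point of $\Omega$ farthest from $\beta$ is at distance more than $\rho_*$ from $\beta$, and at most $\rho_*$ from $\beta_*$. Its real part is therefore below $(\beta+\beta_*)/2$. Letting $\beta\downarrow\beta_*$, compactness gives $\lambda\in\Omega$ with $|\beta_*-\lambda|=\rho_*$ and $\operatorname{Re}\lambda\le\beta_*$. By (14),

$$(\rho_*/\beta_*)^2\le\psi(t)\qquad\text{for some }t\in(0,1].\tag{15}$$

**(a)** If $\gamma<1/\sqrt2$, then $2(1-\gamma^2)>1$. So (15) gives $\rho_*<\beta_*$, and Theorem 5 gives geometric decay.

Now let $A$ be normal, and consider any positive equilibrium. If some $\|h_l\|$ is zero, then $N=0$. Otherwise (5) and (6) put every $\alpha_l$ in $[1/K,1/\mu]$. Relabel so that $\alpha_0$ is the largest.

Choose $\epsilon>0$ with $1+\epsilon<2(1-\gamma^2)$, and let $\psi_*<1$ be the maximum of $\psi$ on $[\mu/K,1+\epsilon]$. On $\Omega_1=\{\lambda\in\Omega:\alpha_0\operatorname{Re}\lambda\le1+\epsilon\}$, (14) gives $|h_0|^2\le\psi_*^{L-1}$. By (13), the equation $\Delta_0=0$ reads

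$$\int|h_0|^2(1-\alpha_0\operatorname{Re}\lambda)\,d\sigma=0.$$

Thus $\epsilon\int_{\Omega\setminus\Omega_1}|h_0|^2d\sigma\le\int_{\Omega_1}|h_0|^2d\sigma$. Since $|1-\alpha_0\lambda|\le1+K/\mu$,

$$N\le(1+K/\mu)^2(1+1/\epsilon)\,\psi_*^{L-1}\,\mathbb E\|b\|^2.$$

Theorem 3 and (6) complete the proof of (a).

**(b)** If $\gamma\ge1/\sqrt2$, convexity gives $\psi\le\psi(1)$ on $[0,1]$. By (15), $\rho_*/\beta_*\le\gamma/\sqrt{1-\gamma^2}$. The bound in Theorem 5 is at most $\max\{1,\rho_*/\beta_*\}$, which proves the upper bound.

For rotation tasks, Appendix A.1 gives $\mathcal E_L=\tau^{2L}/|\lambda_\omega|^2$. At $\omega=\pi/4$ we have $\tau\ge1$. As $\omega$ approaches $\arccos\gamma$ through rational multiples of $2\pi$, $\tau$ approaches $\gamma/\sqrt{1-\gamma^2}$. This proves the matching lower bound. ∎

### A.7 Proof of Corollary 1

With $\alpha_L=0$, we have $h_L=h$, so $\Delta_L=N$ by (5). By (4), the corrected flow is

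$$\dot\alpha_l=-\frac{\alpha_l}2\frac{\partial N}{\partial\alpha_l}.$$

It preserves positivity. In the coordinates $x_l=2\sqrt{\alpha_l}$, it is the gradient flow of the nonnegative polynomial $N/2$. It therefore exists for all time and never increases $N$.

For $a\le\mu/K^2$ and $x$ in the span of the features,

$$\|(I-aA)x\|^2\le(1-2a\mu+a^2K^2)\|x\|^2\le(1-a\mu)\|x\|^2.$$

This bounds $N$ at time zero, and hence at all times.

On rotation tasks, the flow is

$$\dot\alpha_l=\alpha_l|h_l(\lambda_\omega)|^2\big(\operatorname{Re}\lambda_\omega-\alpha_l|\lambda_\omega|^2\big).$$

As in Appendix A.1, $|h_l(\lambda_\omega)|$ is bounded below, so $\alpha_l\to\operatorname{Re}\lambda_\omega/|\lambda_\omega|^2$. This value minimizes each factor $|1-\alpha_l\lambda_\omega|^2$ of the relative MSVE. ∎
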